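# When Query Complexity Is Not Computational Complexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dobzinski and Vondrák showed that value-oracle lower bounds obtained from a symmetry gap remain valid for succinctly represented submodular functions, unless $NP=RP$. We ask whether this is true of *every* value-oracle lower bound. Assuming one-way functions secure against polynomial-size circuits, it is not.

For each sufficiently large power of two $K$, we construct constraints with polynomial-time feasibility tests under which monotone submodular maximization has two different thresholds. With polynomially many value queries the optimal ratio is $\Theta(1/K^2)$, and doing better takes $2^{n^{\Omega(1)}}$ queries. For functions computed by polynomial-size circuits, ratio $\Omega(1/K)$ is achievable in polynomial time, and for fixed $K$ this is optimal up to a constant factor unless $NP=RP$. Letting $K$ grow separates the two models by a factor polynomial in $n$.

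Monotone minimization behaves differently. Over any class of constraints closed under disjoint sums, every constant-factor query lower bound transfers to succinct functions, up to an arbitrarily small loss and unless $NP=RP$. The query threshold is exactly the integrality gap of the Lovász extension over the convex hull of the feasible sets.

**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]: Computations on Discrete Structures

**Keywords:** Submodular function, value oracle, succinct representation, pseudorandomness

## 1. INTRODUCTION

We study the optimization of a nonnegative monotone submodular function $f$ over a family $\mathcal F$ of feasible subsets of an $n$-element ground set. The function can be presented in two ways. In the *value oracle* model, an algorithm asks for values $f(S)$ and pays only for its queries. In the *succinct* model, it receives a circuit of size polynomial in $n$ that computes $f$, and pays for its running time.

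An oracle lower bound need not say anything about the second model. Its hard functions may have no small circuits, and their circuits may give away the optimum. Dobzinski and Vondrák [3] overcame both difficulties for the lower bounds that come from Vondrák's symmetry gap [14]. They hide the optimum as a codeword specified by a formula, and evaluate the function by list decoding.

Their theorem concerns one method of proving lower bounds. It raises the question of whether the method matters: *does every value-oracle lower bound for submodular optimization also hold for succinct functions?* Our main result is a negative answer.

**Theorem:** (informal) Assume one-way functions secure against polynomial-size circuits. There are constraints with a parameter $K$ and a polynomial-time feasibility test for which:

1. Maximizing a matroid rank function within ratio $7/K^2$ requires $2^{\Omega(n^{1/11})}$ value queries.
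2. A randomized polynomial-time algorithm achieves ratio $1/(13K)$ on every succinct monotone submodular function, for large $n$.

The parameter $K$ can be a large constant, or as large as $\Theta(n^{1/44})$.

Thus the oracle model rules out a ratio that an efficient algorithm exceeds, by a polynomial factor, on all succinct inputs. For fixed $K$, both bounds are tight up to constants, the second unless $NP=RP$ (Theorem 4.1). The constraints are built for this purpose and are not down-closed. We make no such claim for a standard constraint such as a matroid.

For minimization we prove the opposite.

**Theorem:** (informal) Consider monotone submodular minimization over a class of constraints closed under disjoint sums. If a constant ratio $\rho$ cannot be achieved with polynomially many value queries, then no constant ratio below $\rho$ can be achieved in polynomial time for succinct functions, unless $NP=RP$.

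This covers, for example, vertex covers, edge covers, set covers and perfect matchings. The closure hypothesis does not explain the contrast between the two theorems. If exponentially secure pseudorandom generators exist, the counterexample for maximization can also be made closed under disjoint sums (Section 5).

**Related work.** Lower bounds for maximization are now known that are not derived from group symmetry. They include those of Feldman and Kuhnle [6] for cardinality constraints of fixed density, and the optimal bound of Chen et al. [2] for non-monotone maximization over a matroid. Filmus, Schwartz and Smal [7] showed that coverage functions can be strictly easier than general submodular functions. That separation concerns one restricted representation. We know of no earlier oracle lower bound for submodular optimization that is refuted for all polynomial-size circuits.

Our hard functions for maximization are the matroids of Balcan and Harvey [1]. They also used pseudorandomness, to make a learning lower bound computational. We use it to make a lower bound fail.

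For minimization, Ene, Vondrák and Wu [5] related LP gaps to symmetry gaps for partition problems. Elmachtoub, Natura and Neuwohner [4] proved a symmetry gap theorem for allocation problems, with a computational version. We adapt their penalty construction and combine it with the encoding of [3]. What is new here is the characterization for arbitrary feasible families, and the resulting transfer of all constant-factor lower bounds.

### Our Approach

**A lower bound from codewords.** Let the feasible sets include the words of a low-rate code. There is a matroid in which every codeword has low rank while a random word has high rank. Raising the rank of one codeword is almost undetectable by queries. This lower bound does transfer, because list decoding evaluates the matroid.

**Adding pseudorandom solutions.** We also declare some pseudorandom sets feasible. An unrestricted matroid can give all of them low rank too, so the query lower bound survives. A small circuit cannot do this without also giving low value to truly random sets.

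An algorithm can then win in either case. If random words have high value, it outputs a pseudorandom set. If they have low value, then an optimal codeword stands out in the marginal values, and list decoding finds it. Here list decoding works for the algorithm, whereas in [3] it works for the reduction.

**Keeping the new solutions harmless.** A pseudorandom set may itself be optimal, and then we cannot hope to find it. We therefore make these sets $K$ times smaller than codewords, and allow all sets that are smaller by another factor of $K$. The greedy algorithm then loses only $O(K)$ against a pseudorandom optimum. An oracle algorithm facing a hidden codeword loses both factors.

## 2. PRELIMINARIES

All objective functions are nonnegative, monotone and submodular, and hence subadditive. We write $f(T\mid S)=f(S\cup T)-f(S)$. Circuits output exact rational values. Approximation ratios of randomized algorithms are in expectation. The *disjoint sum* of feasible families on disjoint ground sets consists of the unions of one member of each. We write $\mathcal F^{\oplus N}$ for the sum of $N$ copies of $\mathcal F$.

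### 2.1 List Decoding with Scores

We use Reed–Solomon codes concatenated with Hadamard codes, as in [10]. Let $q$ be a power of two, $Q$ a power of $q$, $1\le d\le Q$, and $k=Q^2$. Positions $j\in[k]$ are identified with pairs $(u,v)\in\mathbb F_Q^2$. A polynomial $\pi\in\mathbb F_Q[x]$ of degree less than $d$ gives the codeword
$$c_{(u,v)}=\mathrm{Tr}(v\,\pi(u))\in\mathbb F_q,$$
where $\mathrm{Tr}$ is the trace from $\mathbb F_Q$ to $\mathbb F_q$. An assignment to at most $d$ Boolean variables is encoded by using it as the coefficient vector of $\pi$.

A *score table* is a map $\xi:[k]\times\mathbb F_q\to[-1,1]$ with $\sum_y\xi(j,y)=0$ for every $j$. The *score* of a word $c$ is $\frac1k\sum_j\xi(j,c_j)$.

**LEMMA 2.1.** *Distinct polynomials give codewords that agree in at most $dQ+k/q$ positions. If $Q>16dq/\gamma^4$, then from a rational score table one can compute in polynomial time a list containing every codeword of score at least $\gamma$.*

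PROOF. For $z\ne z'$, we have $\mathrm{Tr}(vz)=\mathrm{Tr}(vz')$ for exactly a $1/q$ fraction of all $v$. Distinct polynomials agree at fewer than $d$ points, which gives the first claim.

Fix $u$, and put $\xi_u(z)=\mathbf E_v\,\xi((u,v),\mathrm{Tr}(vz))$. Under the inner product $\langle g,h\rangle=\mathbf E_v\sum_y g(v,y)h(v,y)$, the functions
$$e_z(v,y)=\mathbf 1[y=\mathrm{Tr}(vz)]-1/q$$
are orthogonal and have norm at most 1. The restriction of $\xi$ to $u$ has squared norm at most $q$, and its inner product with $e_z$ is $\xi_u(z)$. Bessel's inequality gives $\sum_z\xi_u(z)^2\le q$.

Hence there are $M\le 4qQ/\gamma^2$ points $(u,z)$ with $\xi_u(z)\ge\gamma/2$. A polynomial whose codeword has score at least $\gamma$ passes through at least $\gamma Q/2>\sqrt{dM}$ of them. Given $M$ distinct points, the Guruswami–Sudan algorithm [9] lists in polynomial time all polynomials of degree less than $d$ that pass through more than $\sqrt{dM}$ of them. □

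### 2.2 Pseudorandom Generators and Unique-SAT

**THEOREM 2.2** ([11]). *If one-way functions secure against polynomial-size circuits exist, then there is a polynomial-time map $G:\{0,1\}^\lambda\to\{0,1\}^{\lambda^{12}}$ with the following property. For every $C$ and all large $\lambda$, no circuit of size $\lambda^C$ distinguishes $G(\sigma)$, for uniform $\sigma$, from a uniform string with advantage more than $\lambda^{-C}$.*

**THEOREM 2.3** ([13]). *Suppose a randomized polynomial-time algorithm rejects every unsatisfiable formula, and accepts each uniquely satisfiable formula with probability at least a positive constant. Then $NP=RP$.*

## 3. WARMUP: MONOTONE MINIMIZATION

We begin with the setting in which the transfer succeeds. Let $\mathcal F\subseteq2^X$ be nonempty, $|X|=n\ge1$, and let $P$ be the convex hull of the indicator vectors of $\mathcal F$. The Lovász extension
$$f^L(p)=\int_0^1 f(\{i:p_i\ge\theta\})\,d\theta$$
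is convex. The marginal values along a chain that sorts $p$ in decreasing order form a subgradient at $p$ [12].

Let $\Lambda(\mathcal F)$ be the least $\Lambda\ge1$ such that
$$\min_{S\in\mathcal F}f(S)\le\Lambda f^L(p)\qquad\text{for all } f\text{ and all }p\in P.$$
It is finite, since by Carathéodory's theorem each $p\in P$ dominates $\mathbf 1_S/(n+1)$ for some $S\in\mathcal F$.

**THEOREM 3.1.**

1. *For $\epsilon\in(0,1)$, minimization over $\mathcal F$ has a $(1+\epsilon)\Lambda(\mathcal F)$-approximation that uses $O(n^4/\epsilon^2)$ value queries and unrestricted computation.*
2. *Fix $\mathcal F$ and $1\le\rho<\Lambda(\mathcal F)$. A $\rho$-approximation over $\mathcal F^{\oplus N}$ requires $2^{\Omega(N)}$ queries for infinitely many $N$. For succinct functions, there is no randomized polynomial-time $\rho$-approximation over these constraints unless $NP=RP$.*

**COROLLARY 3.2.** *For a class of constraints closed under disjoint sums, the infimum of the constant ratios achievable with polynomially many queries is $\sup\Lambda(\mathcal F)$, taken over the class (and infinite if none is achievable). Unless $NP=RP$, no smaller constant ratio is achievable in polynomial time for succinct functions.*

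PROOF OF PART 1. Using $n+1$ queries, find a feasible $S_0$ that minimizes $\max\{f(T):T\subseteq S_0,\ |T|\le1\}$. Then $f(S_0)\le n\cdot OPT$. The function $g=\min\{f,f(S_0)\}$ is monotone and submodular, and has the same optimum as $f$.

The chain subgradients of $g^L$ have norm at most $f(S_0)$, and $P$ has diameter at most $\sqrt n$. So $O(n^3/\epsilon^2)$ steps of the projected subgradient method give $p\in P$ with $g^L(p)\le(1+\epsilon)OPT$.

Consider the game in which one player picks $S\in\mathcal F$, the other picks a monotone submodular $h:2^X\to[0,1]$, and the payoff is $h(S)-\Lambda(\mathcal F)h^L(p)$. The payoff is linear in $h$, and every $h$ has a reply with payoff at most 0. By the minimax theorem, one distribution on $\mathcal F$ satisfies $\mathbf E\,h(S)\le\Lambda(\mathcal F)h^L(p)$ for all $h$. Finding it requires no queries. Draw $S$ from it and return the better of $S$ and $S_0$. The value returned is $g(S)$. □

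PROOF OF PART 2. Choose $f$ and $p$ with $L:=\min_{\mathcal F}f>\rho f^L(p)$. By continuity, we may assume that $f$ is rational and that $p$ is the average of $q$ feasible sets $(O_a)_{a\in\mathbb F_q}$, with $q\ge 2$ a power of two. Fix a rational $\eta\in(0,L)$ with
$$\rho\,(f^L(p)+\eta nq)<L,\tag{1}$$
and put $\gamma=\eta/L$.

**Labels.** For each $i\in X$, list $\mathbb F_q$ as $a_{i,1},\dots,a_{i,q}$, starting with those $a$ for which $i\in O_a$. For $T\subseteq X\times\mathbb F_q$, let $T_i=\{a:(i,a)\in T\}$ and $U_\ell(T)=\{i:a_{i,\ell}\in T_i\}$. Define the submodular functions
$$g(T)=\frac1q\sum_{\ell=1}^q f(U_\ell(T)),\qquad \psi(T)=\sum_i\min\{|T_i|,\,q-|T_i|\}.$$
The set $T^*=\{(i,a):i\in O_a\}$ has $g(T^*)=f^L(p)$.

Take $N=kq$ copies of $X$, indexed by $(j,b)\in[k]\times\mathbb F_q$. A word $c\in\mathbb F_q^k$ gives the element $(j,b,i)$ the label $(i,c_j+b)$. Each label occurs $k$ times. For a set $S$, let $x_{i,a}$ be the fraction of the elements with label $(i,a)$ that lie in $S$. The average $z_i=\frac1q\sum_a x_{i,a}$ does not depend on $c$. Following [4], put
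$$f_c(S)=\min_{T\subseteq X\times\mathbb F_q}\Big[L\sum_{(i,a)\notin T}x_{i,a}+g(T)+\eta\psi(T)\Big],$$
$$f_0(S)=\min_{U\subseteq X}\Big[Lq\sum_{i\notin U}z_i+f(U)\Big].$$
In each bracket, the first term is a multiple of $|S\cup W|-|W|$, where $W$ consists of the elements selected by $T$ or $U$. So the bracket is jointly submodular in its two arguments and monotone in $S$. Partial minimization preserves submodularity, so $f_c$ and $f_0$ are monotone and submodular.

**The gap.** If $S$ is feasible, then $z\in P$. Either $U$ contains a member of $\mathcal F$, or $\sum_{i\notin U}z_i\ge1$. Hence $f_0(S)\ge L$.

On the other hand, the set that takes $O_{c_j+b}$ in copy $(j,b)$ is feasible. The witness $T^*$ shows that its value under $f_c$ is at most $f^L(p)+\eta nq$.

**Agreement.** Suppose that $|x_{i,a}-z_i|\le\gamma$ for all $i,a$. We claim that $f_c(S)=f_0(S)$. Taking $T=U\times\mathbb F_q$ gives $f_c(S)\le f_0(S)$. For the converse, the deviations $x_{i,a}-z_i$ sum to zero over $a$, so
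$$\sum_{a\notin T_i}(x_{i,a}-z_i)\ge-\gamma\min\{|T_i|,q-|T_i|\}.$$
The bracket for $T$ is therefore at least
$$L\sum_{(i,a)\notin T}z_i+g(T)=\frac1q\sum_\ell\Big[Lq\sum_{i\notin U_\ell(T)}z_i+f(U_\ell(T))\Big]\ge f_0(S).$$

**Queries.** For uniform $c$ and fixed $S$, Hoeffding's inequality gives $\Pr[f_c(S)\ne f_0(S)]\le2nq\,e^{-2\gamma^2k}$. So an algorithm with $2^{o(k)}$ queries, with probability $1-o(1)$, runs on $f_c$ as it does on $f_0$ and returns a set of value at least $L$. By (1), it is not a $\rho$-approximation.

**Succinct representation.** We now proceed as in [3]. Let $\phi$ be a formula with at most one satisfying assignment. Use Lemma 2.1 with $d=|\phi|$ and the least admissible $Q$. The formula represents $f_c$ if $c$ encodes its satisfying assignment, and $f_0$ if there is none.

To evaluate this function at $S$, decode the $2nq$ score tables
$$\xi(j,y)=\pm\Big(\mathbf 1[(j,a-y,i)\in S]-\tfrac1q\textstyle\sum_b\mathbf 1[(j,b,i)\in S]\Big).$$
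The scores of $c$ in these tables are $\pm(x_{i,a}-z_i)$. If a listed codeword encodes a satisfying assignment, compute $f_c(S)$. Otherwise compute $f_0(S)$, which is correct by the agreement property. Both minimizations have constant size.

Run a $\rho$-approximation on the resulting circuit, and accept if it returns a feasible set of value below $L$. This never happens when $\phi$ is unsatisfiable. When $\phi$ is uniquely satisfiable, it happens with constant probability, by (1) and Markov's inequality. Theorem 2.3 completes the proof. □

## 4. A LOWER BOUND THAT DOES NOT TRANSFER

**Parameters.** Let $K\ge4$ be a power of two and let $r\ge5$ be an integer. Set
$$q=K^4,\quad Q=q^r,\quad k=Q^2,\quad d=Q/K^{16},\quad \lambda=d\log_2Q,\quad s=k/K^2.$$
The code $\mathcal C$ of Section 2.1 has $2^\lambda$ words. Lemma 2.1 applies with $\gamma=1/K^2$, and distinct codewords agree in at most $t:=2k/K^4$ positions.

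The ground set is $([k]\times\mathbb F_q)\cup Z$, where $Z$ is a separate set of $\lambda$ elements. Its size is $n=kq+\lambda$. We have $\lambda\le s$. Since $d\ge Q^{1/5}$, we also have $n\le2\lambda^{11}$. For $r=5$, we have $K=\Theta(n^{1/44})$.

We identify a word $c$ with the set $\{(j,c_j):j\in[k]\}$, and a seed $\sigma\in\{0,1\}^\lambda$ with a subset of $Z$.

**The constraint.** Split $[k]$ into $K$ equal blocks. A string $y$ of $\ell=(k/K)\log_2q$ bits specifies one symbol for each position of a block. Let $A_\beta(y)$ be the resulting set of $k/K$ elements in block $\beta$.

Let $G$ be a fixed polynomial-time map as in Theorem 2.2, truncated to $\ell$ output bits. Its security is used only by the algorithm. Let $H$ be an invertible affine map of $\mathbb F_2^\ell$, given as part of the instance. The family $\mathcal F_{K,r,H}$ consists of:

- the *small sets*, which are all sets of size at most $s$;
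- the *codewords* of $\mathcal C$;
- the *seeded sets* $\sigma\cup A_\beta(H(G(\sigma)))$, for $\sigma\in\{0,1\}^\lambda$ and $\beta\in[K]$.

Feasibility can be tested in polynomial time. The code is linear, and a seeded set displays its seed.

**THEOREM 4.1.** *Consider maximization over $\mathcal F_{K,r,H}$.*

1. *For all $K,r$ there is an $H$ such that ratio $7/K^2$ requires at least $2^{n^{1/11}/4}$ value queries, even for matroid rank functions. For every $H$, the greedy algorithm achieves ratio $1/(K^2+1)$.*
2. *If $G$ satisfies Theorem 2.2, there is a randomized polynomial-time algorithm with the following guarantee. For every $C$, all sufficiently large $n$, every $H$, and every $f$ with a circuit of size at most $n^C$, it achieves ratio $1/(13K)$.*
3. *For fixed $K$, it is NP-hard to achieve a ratio greater than $4/K$ for succinct matroid rank functions.*

Parts 1 and 2 separate the models as soon as $K\ge128$.

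### 4.1 Matroids with prescribed low-rank sets

The following is a special case of the construction in [1]. We include a proof because we need the explicit rank formula.

Let $\mathcal B$ be a family of sets, any two of which share at most $t$ elements. Let $b,\tau$ be positive integers with $b$ even and $t\tau\le b/2$. Put $\mu=b\tau/2$. For $J\subseteq\mathcal B$, write $A(J)=\bigcup_{A\in J}A$, and define
$$h(S,J)=|S\cup A(J)|-\sum_{A\in J}(|A|-b),$$
$$f_{\mathcal B}(S)=\min\Big\{\mu,\ \min_{J\subseteq\mathcal B,\ |J|\le\tau}h(S,J)\Big\}.$$

**LEMMA 4.2.** *The function $f_{\mathcal B}$ is a matroid rank function, and $f_{\mathcal B}(A)\le b$ for all $A\in\mathcal B$. If a set $O$ meets each member of $\mathcal B$ in at most $t$ elements and $|O|\ge\mu+b/2$, then $f_{\mathcal B}(O)=\mu$.*

PROOF. For $|J|\le2\tau$ we have $\sum_{A\in J}|A|-|A(J)|\le t\binom{|J|}2\le b|J|/2$. Therefore
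$$h(S,J)\ge|S\setminus A(J)|+b|J|/2.\tag{2}$$
In particular, $h(S,J)\ge\mu$ when $\tau<|J|\le2\tau$. So $f_{\mathcal B}(S)\le h(S,J)$ whenever $|J|\le2\tau$.

The function $f_{\mathcal B}$ is monotone and integral, vanishes on $\emptyset$, and has marginals at most 1. It remains to check submodularity for two sets $S,S'$. If either has value $\mu$, the inequality follows from monotonicity and the cap $\mu$. Otherwise, let $J,J'$ attain the two values. As $h$ is a coverage function minus a modular function,
$$h(S,J)+h(S',J')\ge h(S\cup S',J\cup J')+h(S\cap S',J\cap J').$$
The right side is at least $f_{\mathcal B}(S\cup S')+f_{\mathcal B}(S\cap S')$, because $|J\cup J'|\le2\tau$.

Finally, $h(A,\{A\})=b$, and (2) gives $h(O,J)\ge|O|-t\tau\ge\mu$ for $|J|\le\tau$. □

### 4.2 The query lower bound

Let $\mathcal A$ consist of the codewords and all the sets $A_\beta(H(G(\sigma)))$.

**CLAIM 4.3.** *For some $H$, distinct members of $\mathcal A$ share at most $t$ elements.*

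PROOF. This holds for two codewords, and sets in different blocks are disjoint. Choose $H$ uniformly. Then $H(y)$ is uniform, and for $y\ne y'$ the pair $(H(y),H(y'))$ is uniform among pairs of distinct strings.

The overlap of a uniform string with a fixed one is binomial, with mean $k/(Kq)\le t/8$. It exceeds $t$ with probability at most $(e/8)^t\le2^{-t}$. Conditioning on the strings being distinct only lowers this probability. At most $(K+1)2^{2\lambda}$ events must be excluded, and $t\ge4\lambda$, so a union bound suffices. □

PROOF OF THEOREM 4.1, PART 1. Fix such an $H$. Use Lemma 4.2 with $b=2k/K^2$ and $\tau=K^2/2$, so that $t\tau=b/2$ and $\mu=k/2$.

Under $f_{\mathcal A}$, every feasible set has value at most $b+\lambda\le3k/K^2$. For a codeword $O$, let $f_O=f_{\mathcal A\setminus\{O\}}$. Its optimum is $f_O(O)=k/2$.

For any fixed $S$, at most $\tau$ codewords $O$ satisfy $f_O(S)\ne f_{\mathcal A}(S)$. Indeed, if $f_{\mathcal A}(S)=\mu$ there are none. Otherwise, fix one minimizing $J$; the two values agree whenever $O\notin J$.

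Fix the random bits of an algorithm that makes at most $T$ queries, and run it on $f_{\mathcal A}$. For all but $\tau(T+1)$ codewords $O$, the run on $f_O$ is identical and the output has the same value. Averaging over a uniform $O$ and the random bits, the ratio achieved is at most
$$\frac6{K^2}+\frac{\tau(T+1)}{2^\lambda}.$$
Ratio $7/K^2$ therefore requires $T+1\ge2^{\lambda+1}/K^4$. This gives $T\ge2^{\lambda/2}\ge2^{n^{1/11}/4}$.

For the upper bound, let $B$ be the result of $s$ greedy steps. It is a small set, hence feasible. The greedy gains are nonincreasing, so every element has marginal value at most $f(B)/s$ over $B$. Thus
$$f(S)\le(1+|S|/s)\,f(B)\qquad\text{for every }S.\tag{3}$$
All feasible sets have size at most $k=K^2s$, which gives ratio $1/(K^2+1)$. □

### 4.3 The algorithm

The algorithm uses the circuit only to evaluate $f$.

- Compute the greedy set $B$ of size $s$, and put $\theta=f(B)/s$. If $\theta=0$, return $B$, which is optimal by (3).
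- Draw a seeded set $D$, with $\sigma$ and $\beta$ uniform.
- Draw a uniform word $R\in\mathbb F_q^k$. Compute $w(j,y)=f(\{(j,y)\}\mid B\cup R)$ and $\bar w_j=\frac1q\sum_yw(j,y)$.
- Decode the table $\xi(j,y)=(w(j,y)-\bar w_j)/\theta$ with $\gamma=1/K^2$.
- Return the best of $B$, $D$ and the listed codewords.

Since $0\le w\le\theta$, the table $\xi$ is a score table. Write $V=\mathbf E\,f(R)$. The next two lemmas handle large and small $V$.

**LEMMA 4.4.** *If $f$ has a circuit of size $n^C$ and $n$ is large enough in terms of $C$, then $\mathbf E\,f(D)\ge V/K-OPT/(156K)$.*

PROOF. By monotonicity, discarding the seed from $D$ can only lower its value. So it suffices to bound $\mathbf E\,f(A_\beta(H(G(\sigma))))$.

For each $\beta$ and each threshold $v$, the test
$$y\mapsto\mathbf 1[f(A_\beta(H(y)))>v]$$
has a circuit of size polynomial in $n$, and hence in $\lambda$. (We may take $v$ to be 0 or a value of $f$, so it has a short description.) By Theorem 2.2, replacing $G(\sigma)$ by a uniform string changes its acceptance probability by at most $1/(156K(n+1))$.

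By (3), all values of $f$ are at most $(n+1)OPT$. Integrating over $v$, the replacement changes the expected value by at most $OPT/(156K)$.

As $H$ is a bijection, the set obtained after the replacement is distributed as the restriction of $R$ to block $\beta$. By subadditivity, the values of the $K$ restrictions of $R$ sum to at least $f(R)$. Their average therefore has expectation at least $V/K$. □

**LEMMA 4.5.** *Suppose that a codeword $O$ is optimal, $f(B)<OPT/3$, and $V<OPT/12$. Then $O$ is listed with probability at least $1/2$.*

PROOF. Let $R_{<j}$ be the restriction of $R$ to the positions before $j$. By submodularity,
$$\mathbf E\,\bar w_j\le\mathbf E_{R,y}\,f(\{(j,y)\}\mid R_{<j})=\mathbf E\,[f(R_{<j+1})-f(R_{<j})].$$
Summing over $j$ gives $\mathbf E\sum_j\bar w_j\le V$. By Markov's inequality, with probability at least $1/2$,
$$f(R)+\sum_j\bar w_j\le4V<OPT/3.$$

Also, by monotonicity and submodularity,
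$$OPT\le f(B)+f(R)+\sum_{e\in O}w(e).$$
On the event above, it follows that
$$\sum_{e\in O}w(e)-\sum_j\bar w_j>OPT/3>f(B)=s\theta.$$
So the score of $O$ exceeds $s/k=1/K^2$, and Lemma 2.1 lists it. □

PROOF OF THEOREM 4.1, PART 2. If a small set or a seeded set is optimal, its size is at most $k/K+\lambda\le(K+1)s$. By (3), $f(B)\ge OPT/(K+2)$.

Otherwise a codeword is optimal, and there are three cases.

- If $f(B)\ge OPT/3$, the set $B$ suffices.
- If $V\ge OPT/12$, Lemma 4.4 gives $\mathbf E\,f(D)\ge(\frac1{12}-\frac1{156})OPT/K=OPT/(13K)$.
- If neither holds, Lemma 4.5 gives expected value at least $OPT/2$. □

In particular, for $K\ge128$, not all the matroids $f_O$ of Section 4.2 can have polynomial-size circuits. The lower bound fails to transfer because no succinct function can take their place.

### 4.4 The lower bound that does transfer

PROOF OF THEOREM 4.1, PART 3. Given a formula $\phi$, take the least $r\ge5$ with $d\ge|\phi|$, and any $H$. As $K$ is fixed, $n$ is polynomial in $|\phi|$. Let $\mathcal B$ consist of the codewords that do not encode a satisfying assignment. Use Lemma 4.2 with $b=2k/K$ and $\tau=K/2$, so that again $\mu=k/2$.

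If $\phi$ is satisfiable, the optimum of $f_{\mathcal B}$ is $k/2$. If it is not, every codeword has value at most $2k/K$. So does every other feasible set, since its size is at most $2k/K$. The ratio between the two cases is at most $4/K$. No uniqueness assumption is needed, because Lemma 4.2 applies to every subfamily of $\mathcal C$.

It remains to evaluate $f_{\mathcal B}(S)$ in polynomial time. If $|S|>Kk$, then (2) gives $f_{\mathcal B}(S)=\mu$. So assume $|S|\le Kk$. For $A\in J$ and $|J|\le\tau$,
$$h(S,J)-h(S,J\setminus\{A\})\ge b-|A\cap S|-t\tau\ge b/2-|A\cap S|.$$
Hence some minimizing $J$ consists only of codewords with $|A\cap S|>k/K$.

In the table
$$\xi(j,y)=\mathbf 1[(j,y)\in S]-\tfrac1q\,|\{y':(j,y')\in S\}|,$$
each such codeword has score at least $1/K-K/q\ge1/K^2$. Lemma 2.1 lists all of them. We discard those that encode satisfying assignments, and try all subfamilies of size at most $\tau$ of the rest. This takes polynomial time, since $\tau$ is constant. □

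## 5. DISJOINT SUMS

Corollary 3.2 assumes closure under disjoint sums. We now show that, under a stronger assumption, the same closure does not rescue maximization. The difficulty is that a summand may be tiny compared with the circuit for $f$, so polynomial security is not enough.

Call $G$ *exponentially secure* if, for some $\delta>0$ and all large $\lambda$, circuits of size $2^{\delta\lambda}$ distinguish its output from uniform with advantage at most $2^{-\delta\lambda}$.

**COROLLARY 5.1.** *Suppose that $G$ is exponentially secure. Fix $K$, and consider all disjoint sums of the constraints $\mathcal F_{K,r,H}$, each given by its list of summands. Ratio $7/K^2$ requires $2^{n^{\Omega(1)}}$ value queries on this class. Given a circuit of any size for $f$, ratio $1/(13K+1)$ is achievable in randomized time polynomial in the input length.*

PROOF. The class contains the single summands, so the lower bound is part 1 of Theorem 4.1.

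For the algorithm, we use the locally greedy method of [8]. Process the summands in order. In summand $i$, choose $S_i$ by applying Section 4.3 to the function $f(\,\cdot\mid S_1\cup\dots\cup S_{i-1})$.

Let $M$ be the input length and $c$ a sufficiently large constant. If the summand has $2^{\delta\lambda}\ge M^c$, the proof of Lemma 4.4 applies. Otherwise it has only $2^\lambda\le M^{c/\delta}$ codewords, and we add all of them to the candidates. Either way, the step achieves ratio $\alpha=1/(13K)$, conditionally on the earlier steps.

Let $S=\bigcup_iS_i$, and let $\bigcup_iO_i$ be an optimal solution. By submodularity,
$$\mathbf E\,f(S)\ge\alpha\sum_i\mathbf E\,f(O_i\mid S)\ge\alpha\,(OPT-\mathbf E\,f(S)).$$
Thus $\mathbf E\,f(S)\ge\frac{\alpha}{1+\alpha}OPT=OPT/(13K+1)$. □

In our example the query threshold is, up to constants, the square of the computational one. We do not know whether a larger separation is possible. In particular, can succinct functions admit a constant ratio under constraints for which the value oracle model admits none?
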